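# A State Aggregation Approximation Scheme for Stochastic Last-Mile Ride-Sharing with Bounded Capacity and Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Agussurja, Cheng and Lau solve a multi-period last-mile ride-sharing problem by sampled value iteration on representative states. Their error bound refers to the fixed point of the aggregated model, and their runtime has the number of zones in the exponent of the batch size. We give a different aggregation whose policy, with high probability, costs at most $1+\varepsilon$ times the optimum of the original problem. We assume a metric of bounded dimension, i.i.d. batches, zero service times and an initially empty system. Fix $\varepsilon$, the vehicle capacity, the drop penalty relative to the mean direct travel time (capped at one period), and the peak-to-mean ratio of demand. The offline runtime is then nearly linear in the batch size and independent of the fleet size and the discount factor. The result also covers long-run average cost, and the scheme estimates the optimal cost. Unless NP $\subseteq$ BPP, the time needed for such an estimate cannot be polynomial in $1/\varepsilon$ or in the relative penalty.

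## 1 Introduction

A rail network is useful only if passengers can get from the station to their destinations. Shared taxis are one way to cover this last mile. Each train brings a batch of requests, and the operator must decide whom to send off at once, whom to hold for a better match, and how much of the fleet to keep for later trains.

Agussurja et al. (2019) formulate this problem as a Markov decision process (MDP) and apply sampled value iteration to a set of representative states. Their main analytical results (Propositions 3 and 4 and Corollary 2) bound the distance from the iterates to the fixed point of the aggregated operator, and give the runtime
$$O\big(\eta K^2(M/\epsilon_0)^{4N+2}\log M\big).$$
Here $\eta$ is the number of iterations, $K$ the fleet size, $M$ the largest batch size, $N$ the number of zones and $\epsilon_0$ the grid parameter. That fixed point is not compared with the true optimum, so the resulting policy has no cost guarantee. Moreover, every refinement of the zones raises the exponent of $M$.

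This paper addresses both limitations by changing what is aggregated. Our contributions are as follows:

- **Approximation guarantee.** From sampled batches we compute a $(1+\varepsilon)$-optimal policy and a $(1\pm\varepsilon)$-estimate of the optimal cost. The benchmark is the best online policy, optimized over both request selection and routing. For failure probability $\delta$, the number of operations is
$$2^{\mathrm{poly}(Q\kappa/\varepsilon)}\,\beta^4\log(2/\delta)\;M\log (2M).$$
Here $Q$ is the vehicle capacity and $\beta$ bounds the peak-to-mean ratio of batch sizes. The parameter $\kappa$ bounds the cost of a dropped request relative to the mean direct travel time, capped at one period. The result (Theorem 1) holds for every fleet size and discount factor, and for average cost. Requests within a batch may be arbitrarily correlated.

- **Hardness.** Unless NP $\subseteq$ BPP, the time needed to estimate the optimal cost cannot be polynomial in $1/\varepsilon$, even on a line. Nor can it be polynomial in $\kappa$, even for a constant-factor estimate in three dimensions (Theorem 2).

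Theorem 1 assumes a metric of bounded dimension, i.i.d. batches, a finite penalty, zero service times and an empty initial system. Its leading factor is far too large for practical use. It is a result about complexity, and it makes no claim about the quality of the original algorithm.

## 2 Literature Review

The sampling error of dynamic programming is well studied. Haskell et al. (2016) analyze empirical value iteration, and Pla et al. (2026) give minimax bounds for MDPs with i.i.d. exogenous inputs. Such bounds do not supply a small model that is close to the original one. General aggregation bounds (Tsitsiklis and Van Roy 1996) depend on the variation of the optimal value within each cell, which must be controlled separately. Sparse sampling (Kearns et al. 2002) avoids enumerating states, but it enumerates actions, of which there are exponentially many here.

For dispatching, Wang and Odoni (2016) develop queueing approximations, and Klapp et al. (2018) and Lan et al. (2024) develop heuristics. Liu and Luo (2023) prove a guarantee for a related delivery model under large demand. Approximation schemes are known for deterministic Euclidean routing with fixed capacity (Haimovich and Rinnooy Kan 1985) and for minimum latency (Sitters 2014, Skachkov and Dorn 2026).

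The closest guarantees against an optimal online policy concern other models. Anari et al. (2019) treat laminar Bayesian selection, using dynamic programming for small capacities and concentration for large ones. AmaniHamedani et al. (2025) give a bi-criteria scheme for dynamic Euclidean matching, where matched agents leave and no routes are built. Bayraktar et al. (2023) approximate mean-field control by quantization and by sampling a subpopulation, under a condition linking the discount factor to the Lipschitz constant of the dynamics. We know of no earlier approximation scheme for the present problem.

Besides the small/large distinction and subpopulation sampling, we borrow several standard tools. These are the radial bound of Haimovich and Rinnooy Kan (1985), geometric rings (Adamaszek et al. 2010), linear grouping (Fernandez de la Vega and Lueker 1981), list scheduling (Graham 1966) and randomized rounding (Raghavan and Thompson 1987). The main new step is Proposition 2, which compresses an arbitrary online routing policy into a model of bounded size with a small loss per passenger.

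## 3 Planning Framework

### 3.1 Motivating Example

Consider one single-seat vehicle and periods of length $T$. Suppose each batch includes $n$ requests at distance $r$ from the hub. If $r=T/(200n)$, they use one percent of the vehicle's time. If $r=T/(2n)$, they use all of it. For large $n$, both distances lie below the resolution of any fixed zoning, so counts per zone are not enough.

Next, suppose most batches are much smaller than the fleet, but a few are comparable to it. Rounding counts to a fixed fraction of the fleet size erases the ordinary batches, although they may contain most of the passengers. Errors must therefore be charged to passengers.

### 3.2 MDP Formulation

**Geometry.** Travel times form a metric $d$. The hub is $o$, and we write $\|x\|=d(o,x)$. We assume there are integers $c_0\ge1$ and $p\ge2$ with the following property: for all $r>0$ and $\alpha\in(0,1]$, the ball $\{\|x\|\le r\}$ can be partitioned into at most $c_0\alpha^{-p}$ *zones* of diameter at most $\alpha r$. Each zone has a designated point, its *center*. Grids provide such zones in normed spaces of fixed dimension, and precomputed nets provide them in finite metrics of bounded doubling dimension.

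Distance and zone queries have unit cost, as does arithmetic, including rounding and logarithms. Constants in $O(\cdot)$ depend only on $c_0$ and $p$.

**Arrivals and actions.** The batches $B_0,B_1,\dots$ are i.i.d. lists of at most $M$ destinations, with mean size $\mu>0$. Batch $B_t$ arrives at time $tT$. There are $K$ vehicles of capacity $Q$. Initially they are idle at the hub and no earlier request is waiting.

In period $t$, the planner may schedule requests of $B_t$ (age 0) and unscheduled requests of $B_{t-1}$ (age 1) by appending trips to the vehicles' plans. A trip leaves the hub no earlier than the current time and the end of the vehicle's previous trip. It delivers between one and $Q$ passengers and returns. Plans are never revised.

**Costs.** A request scheduled in period $t$ is charged the time from $tT$ to its drop-off. An unscheduled request of age 0 is charged $T$. An unscheduled request of age 1 is charged $\Delta\in[0,\infty)$ and is dropped.

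Let $\mathcal C_t$ be the total charge in period $t$. For $\gamma\in(0,1)$, put $J(\pi)=(1-\gamma)\,\mathbf E\sum_t\gamma^t\mathcal C_t$. For $\gamma=1$, put $J(\pi)=\limsup_n n^{-1}\mathbf E\sum_{t<n}\mathcal C_t$. Let $J^*$ be the infimum over all randomized, history-dependent policies.

Agussurja et al. fix a routing algorithm and optimize only the selection of requests. Our policies also choose routes, so $J^*$ is at most their normalized optimum for every routing algorithm.

**Parameters.** The algorithm is given $K,Q,M,T,\Delta,\gamma$, samples of the batch distribution, an integer $\kappa$ and a number $\beta$ such that
$$\kappa\ge\frac{T+\Delta}{\bar d},\qquad \beta\ge\frac M\mu,\qquad\text{where } \bar d=\frac1\mu\,\mathbf E\sum_{x\in B_0}\min\{\|x\|,T\}>0.$$
If batches are never empty, $\beta=M$ is valid. Until Section 5 we scale time so that $T+\Delta=1$. A request $x$ costs at least $\min\{\|x\|,T\}$ in its first period, and $\bar d\le T$. Hence
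$$J^*\ge\mu/\kappa,\qquad T\ge1/\kappa. \tag{1}$$

**Rewards.** Put $b_0=T+\gamma\Delta$ and $b_1=\Delta$. A request scheduled in period $t$ at age $j$, and dropped off $D$ time units later, earns the *reward* $\gamma^t(b_j-D)$. A dropped request earns zero. In every case, the discounted cost of a request in $B_t$ is $\gamma^tb_0$ minus its reward. The reward of $x\in B_t$ is at most $\gamma^tg(x)$, where
$$g(x)=\max\{0,\ b_0-\|x\|,\ \gamma(b_1-\|x\|)\}\le1.$$
The function $g$ is 1-Lipschitz, and a request with a vehicle of its own can attain this bound.

## 4 Solution Approach

The scheme has three layers:

1. *Blocks.* The horizon is cut into blocks of bounded length, separated by short gaps in which the fleet returns to the hub.
2. *Packets and platoons.* Each batch is grouped into a bounded number of packets, and the fleet into a bounded number of platoons.
3. *Sampling.* The distribution of the summarized batch is replaced by its empirical distribution.

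Let $\lambda=\lceil cQ\kappa^2/\varepsilon\rceil$, where $c$ is a sufficiently large constant depending only on $c_0$ and $p$. Define
$$\tau=\lambda^{-2},\quad\theta=\lambda^{-4},\quad\sigma=\lambda^{-12},\quad r_1=\lambda^{-3p-5},\quad r_0=\tau r_1,\quad\zeta=\lambda^{-3}r_0,$$
$$N=c_0\zeta^{-p},\qquad q=\lambda/r_0,\qquad P=(\lambda^6Nq^2)^3,\qquad G=\lambda P/\sigma.$$
The last four are integers of size $\lambda^{O(1)}$. Note that $Q\le\lambda$ and $2r_0\le\sigma$.

The *block problem* starts empty, receives $B_0,\dots,B_{\lambda-1}$, and makes decisions in periods $0,\dots,\lambda$. Let $F$ be the supremum of its expected reward. Write $\Gamma_n=\sum_{t<n}\gamma^t$ and $W=\mu\Gamma_\lambda$, so that $F\le W$. Times are measured from the current decision unless stated otherwise.

### 4.1 State Space Discretization

Partition the unit ball into at most $N$ zones of diameter at most $\zeta$. A request is *near* if $\|x\|\le r_0$ and *far* if $r_0<\|x\|\le1$. All other requests are ignored. The *load* of $x$ is $w(x)=2\|x\|/Q$. The triangle inequality gives three facts.

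- **(T1)** Removing passengers from a trip increases neither its length nor any remaining riding time.
- **(T2)** The length of a trip is at least $2\max\|x\|$ over its passengers, and hence at least their total load.
- **(T3)** In a trip of far passengers, replacing destinations by zone centers changes the length and each riding time by at most $2Q\zeta\le2\tau r_0$. Both lengths are at least $r_0$, so each is at most $1+2\tau$ times the other.

A *bundle* is a set of exactly $Q$ requests. Its *radius* is the smallest $\|x\|$ among them.

**Lemma 1.** *Any list of requests within distance $r$ of the hub can be split into bundles and a remainder, so that a bundle of radius $a$ has a trip of length at most $2(1+\tau)a$, and direct trips for the remainder have total length $O(\lambda^{3p+1}r)$.*

**Proof.** For $i\ge0$, divide the ring $r2^{-i-1}<\|x\|\le r2^{-i}$ into at most $c_0\lambda^{3p}$ cells of diameter at most $\lambda^{-3}r2^{-i}$. Form as many bundles as possible in each cell. A trip that visits the closest member first has length at most $2a+Q\lambda^{-3}r2^{-i}\le2(1+\tau)a$.

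Fewer than $Q$ requests remain in each cell, and requests at the hub join the remainder at no cost. The direct trips have total length at most $\sum_i c_0\lambda^{3p}Q\cdot2r2^{-i}$. $\square$

**Platoons.** Let $k=\max\{1,\lfloor K/P\rfloor\}$, and form $\lfloor K/k\rfloor$ *platoons* of $k$ vehicles each. Always $K<2Pk$, and $K\ge Pk$ when $k\ge2$. If $k\ge2$, we withhold $\lambda N$ platoons. The platoons not withheld are *active*.

**Far packets.** In each batch and zone, keep the first $4Pqk$ far requests, or all of them if there are fewer. Cut the kept requests into *far packets* of $k$ requests. The fewer than $k$ requests left over are *singles*; there are none if $k=1$.

A block has at most $\lambda Nk$ singles, so each can have its own withheld vehicle. Their expected reward is then
$$S=s_0\Gamma_\lambda,\qquad s_0=\mathbf E\sum_{x\in B_0\text{ single}}g(x).$$

**Near packets.** Apply Lemma 1 with $r=r_0$ to the near requests of a batch. A nonempty remainder is one *near packet*, of *duration* zero.

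If there are $m\ge1$ bundles, sort them by increasing radius and cut them into consecutive runs of $u=\lceil m/G\rceil$ bundles. Let $a^-$ and $a^+$ be the smallest and largest radius in a run. Discard an incomplete last run, and every run with $2ua^+/k>\sigma$. Each other run is a near packet. Its duration is $2ua^-/k$, rounded down to a multiple of $\tau/G$.

The *size* of a packet is its number of requests. Every near packet satisfies
$$\text{duration}\le\sigma,\qquad \frac{\text{duration}}{\text{size}}\le\frac{w(x)}k\quad\text{for each member }x. \tag{2}$$

**Lemma 2.** *For every batch $B$:*

*(a) For any set of its near packets with total duration $h$, the trips of Lemma 1 have total length at most $k\big((1+\tau)h+O(\tau)\big)$.*

*(b) Any set of its near requests with total load at most $4K$ contains $O(|B|/\lambda)$ discarded requests.*

**Proof.** (a) The trips of a run have total length at most $2(1+\tau)ua^+$. Since the runs are sorted, the sum of $2u(a^+-a^-)/k$ over the retained runs telescopes to at most $\sigma$. Rounding at most $G$ durations loses at most $\tau$. The remainder needs length $O(\lambda^{-6})$.

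(b) If $m\le G$, nothing is discarded, because $u\le1$ and $2r_0\le\sigma$. Otherwise a run has at most $uQ\le2|B|/G$ requests. Apart from the incomplete run and the first discarded complete run, every discarded run has $2ua^-/k>\sigma$. Each request in such a run has load above $k\sigma/(uQ)$. The set therefore contains at most
$$\Big(2+\frac{4K}{k\sigma}\Big)uQ\le\Big(2+\frac{8P}\sigma\Big)\frac{2|B|}G=O(|B|/\lambda)$$
discarded requests. $\square$

### 4.2 Representative States

A far packet has *weight* $k$. The weight of a near packet is its size, rounded down to a multiple of $M/(\beta\lambda G)$. The *type* of a batch records the number of far packets in each zone, the list of near durations, and the weights of the remainder and of a run. The set $\mathcal Y$ of such records has size at most $\beta^22^{\lambda^{O(1)}}$.

A state of the *aggregated MDP* is $(t,y,y',\nu)$. Here $0\le t\le\lambda$, and $y$ is the current type, which is empty if $t=\lambda$. The component $y'$ records the unscheduled packets of the previous type. Finally, $\nu_i\in\{0,\tau,\dots,3\}$ is the time at which active platoon $i$ becomes available. Initially $y'$ is empty and $\nu=0$.

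An action gives each active platoon an ordered list of tasks, using each available packet at most once. There are two kinds of task:

- A near packet. The task lasts for the packet's duration, and the drop-off time is the end of the task.
- A sequence of at most $Q$ far packets. The task is the trip through their zone centers, and each drop-off time is the time at which the corresponding center is reached.

Platoon $i$ performs its tasks consecutively from time $\nu_i$ and must finish by time 3. If it finishes at $h_i$, its next availability is $(h_i-T)^+$, rounded up to a multiple of $\tau$. A packet of age $j$ with drop-off time $D$ earns its weight times $\gamma^t(b_j-D)$. Let $\Phi$ be the optimal expected total reward.

Sizes exceed weights by at most $2\mu/\lambda$ in total per batch, and $|b_j-D|\le3$. Therefore
$$\text{replacing weights by sizes changes the total reward by }O(W/\lambda). \tag{3}$$
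There are $\lambda^{O(1)}$ packets and platoons. The model thus has at most $\beta^42^{\lambda^{O(1)}}$ states, and at most $2^{\lambda^{O(1)}}$ actions per state.

### 4.3 Approximate Dynamic Programming

Put $\xi=1/(\beta\lambda^3)$ and $L=\lambda+4\kappa$.

**Algorithm 1** AggregatedValueIteration

1. Draw $n=\lceil\xi^{-2}(|\mathcal Y|+\ln(8/\delta))\rceil$ batches.
2. Compute the empirical distribution of their types, and the sample estimates $\hat\mu$ and $\hat s_0$ of $\mu$ and $s_0$.
3. Solve the aggregated MDP under the empirical distribution by backward induction from $t=\lambda$. Let $\hat\Phi$ be its value.
4. Return the maximizing actions and $\hat J=b_0\hat\mu-(\hat\Phi+\hat s_0\Gamma_\lambda)/\Gamma_L$.

An aggregated action is executed task by task, without waiting. In a far task, each vehicle of the platoon takes one passenger from each packet and visits them in the prescribed order. In a near task, the trips of Lemma 1 are handed out one at a time. Each goes to a vehicle of the platoon with the least near work assigned so far in this period. Singles use the withheld vehicles.

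The policy $\hat\pi$ works in cycles of $L$ periods. It treats the first $\lambda$ batches of each cycle as a block, executing the returned actions, and drops the other $4\kappa$ batches.

### 4.4 Convergence and Runtime Analysis

Proposition 1 shows that the real fleet can follow any aggregated policy. Proposition 2 shows that the aggregated model can imitate any real policy. Proposition 3 bounds the sampling error, and Theorem 1 combines the three.

**Proposition 1.** *Executing an aggregated policy of expected reward $\Phi'$ yields expected reward at least $\Phi'+S-O(W/\lambda)$. All vehicles are back by absolute time $\lambda T+4$.*

**Proof.** Consider a prefix of a platoon's list, of length $h\le3$ in the aggregated model. By the assignment rule, a vehicle's near work in this prefix exceeds the platoon average by at most one trip length, which is at most $4r_0$. Apply Lemma 2(a) to the two batches involved and (T3) to the far tasks. Each vehicle's work in the prefix is then at most $(1+2\tau)h+O(\tau)=h+O(\tau)$.

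A vehicle's lag behind its platoon's aggregated schedule thus grows by $O(\tau)$ per period, and rounding availability upward cannot increase it. The lag is $O(1/\lambda)$ throughout the block. By (T3), every passenger in a scheduled packet arrives at most $O(1/\lambda)$ after the packet's drop-off time. Summing over passengers, using (3) and adding the singles gives the reward bound.

Active vehicles finish within $3+O(1/\lambda)\le4$ of the last decision, and withheld vehicles within 2. $\square$

**Proposition 2.** $F\le\Phi+S+O(W/\lambda)$.

**Proof.** Fix a policy $\pi$ for the block problem. Each modification below simulates the original policy in the background and uses no future information.

*Step 1: Normalization.* Remove every passenger whose reward is nonpositive, keeping departure times and deleting empty trips. By (T1), the reward does not decrease. Every drop-off now occurs less than one time unit after its decision, so the trips appended in a period lie in $[0,2]$. By (T2), in one period a vehicle receives load at most 2 and at most $Q/r_0\le q$ far passengers.

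If $k\ge2$, designate $P/\lambda$ active platoons as the *reserve*, and call the other active platoons *regular*. If $k=1$, all platoons are regular. Relabel the vehicles so that the regular platoons contain those with the largest expected rewards under $\pi$, and cancel the trips of all others. This loses at most a fraction $(1+\lambda N+P/\lambda)/P=O(1/\lambda)$ of the expected reward, which is at most $W$. We keep the name $\pi$ for the resulting policy.

*Step 2: Templates.* Call $[s\tau,(s+1)\tau)$ *slot* $s$, for $0\le s<\lambda^2$. For each vehicle, group the trips appended in period $t$ by their departure slot $s$. There are $O(\lambda^3)$ pairs $(t,s)$.

A trip is *short* if all its destinations satisfy $\|x\|\le r_1$, and *long* otherwise. The *template* of a nonempty group consists of the following, in order:

1. a *pause* whose length is the total load of the group's near passengers;
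2. the trips given by Lemma 1, with $r=r_1$, for the far passengers of its short trips;
3. its long trips, in their original order, with the near passengers removed.

In items 2 and 3, destinations are replaced by zone centers. We claim:

- **(i)** If the group's trips have total length $h$, the template has length at most $(1+O(\tau))h+O(\theta)$.
- **(ii)** Measured from the start of the template, the pause ends within $O(\tau)$. Each far passenger is reached within $O(\tau)$ plus that passenger's riding time under $\pi$.

For (i), a bundle's trip has length at most $1+\tau$ times its load. By (T2), the passengers of short trips therefore contribute at most $1+\tau$ times the length of those trips, plus $O(\lambda^{3p+1}r_1)=O(\theta)$. The near passengers of a long trip add at most $2r_0=2\tau r_1$ to the pause, which is at most $\tau$ times that trip's length. Now apply (T1) and (T3).

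For (ii), all trips of the group except the last start and end within one slot. A short trip has length at most $2Qr_1=O(\tau)$. After omitting the last trip if it is long, the group therefore has length $O(\tau)$, and by (i) so does its template. The omitted trip adds at most $2r_0$ to the pause, and (T1) and (T3) bound the riding times on it.

*Step 3: Classes and twins.* The *class* of a near passenger of $\pi$ is the pair $(t,s)$ of its group. The group's pause has the same class. The class of a far passenger consists of its scheduling period, age, zone and drop-off slot under $\pi$. Its position in the template is a *seat* of that class. There are $O(\lambda^3N)$ classes in all.

In each batch and zone, list the far requests scheduled by $\pi$ in order of scheduling period, breaking ties by their order in the batch. The $i$th of them is the *twin* of the $i$th kept request of that batch and zone. At most $2Kq<4Pqk$ are scheduled, so each is the twin of exactly one kept request. A scheduled near request is its own twin. Twins are known in the period in which they are scheduled.

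Let $v(x)$ be the reward of the twin of $x$, or zero if there is none. Then $\sum_xv(x)$ is the reward of $\pi$. A single $x\in B_t$ satisfies $v(x)\le\gamma^t(g(x)+\zeta)$. The requests scheduled from one batch have load at most $4K$, so Lemma 2(b) bounds the contribution of discarded near requests. Hence
$$\mathbf E\sum_{x\text{ in packets}}v(x)\ \ge\ \mathbf E[\text{reward of }\pi]-S-O(W/\lambda). \tag{4}$$

*Step 4: An aggregated policy.* At the start of the block, each regular platoon draws a uniformly random member as its *leader*. On arrival, each packet draws a uniformly random member as its *delegate*. All draws are independent.

A packet is scheduled in the period in which its delegate's twin is scheduled, and it takes that twin's class. If there is no twin, it is never scheduled. In each period, a regular platoon follows its leader's templates in slot order, and packets are placed as follows.

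- Far packets occupy seats of their class in the leaders' templates, one packet per seat. Each surplus packet receives a direct trip on a previously unused reserve platoon.
- Near packets fill the leaders' pauses of their class, one pause at a time. A pause of length $A$ receives packets until their total duration is at least $A+\theta$ or none remain. Surplus packets fill previously unused reserve platoons in the same way, with threshold $\tau$.

Empty seats, empty trips and unused pause time are skipped. If a period requires more reserve platoons than remain, the policy *fails* and schedules nothing from that period on.

Consider a regular platoon before failure. By (i) and (2), a filled template exceeds the length $h$ of its group by $O(\tau h+\theta)$. Rounding availability adds at most $\tau$ per period. Under $\pi$, a group starts no earlier than its decision time and the end of the preceding group. By induction, each template starts no later than its group does under $\pi$, plus the sum of all earlier excesses and roundings. A leader's groups have total length $O(\lambda)$, so this sum is
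$$O(\tau\lambda+\theta\lambda^3)=O(1/\lambda).$$
Every list thus ends by time $2+O(1/\lambda)\le3$. Reserve lists end by time 2, so all actions are feasible.

Each scheduled packet is dropped off at most $O(1/\lambda)$ later than its delegate's twin. For a far packet in a seat, this follows from (ii), because the twin and the seat's original passenger share a drop-off slot. A near packet in a pause of class $(t,s)$ finishes by $s\tau+O(1/\lambda)$, whereas its twin departs no earlier than $s\tau$. A reserve platoon starts immediately, so it is late by at most $\zeta$ for a far packet and $\tau+\sigma$ for a near one.

*Step 5: Failure is unlikely.* Condition on all arrivals and on the randomness of $\pi$. Only the leaders and delegates remain random.

For a far class, let $X$ be its number of packets and $Y$ its number of seats in the leaders' templates. For a near class, let $X$ be the total duration of its packets and $Y$ the total length of its pauses in the leaders' templates. In the far case, $\mathbf EY$ is the number of passengers in the class divided by $k$. In the near case, it is their total load divided by $k$. Far packets have size $k$ and near packets satisfy (2), so $\mathbf EX\le\mathbf EY$ in both cases.

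Suppose $k=1$. Then $X=Y$ for every far class. A near class with no pauses has no packets. For a near class with $z\ge1$ pauses, $Y\le2z$ is deterministic and $\operatorname{Var}X\le\sigma\,\mathbf EX\le2\sigma z$. A surplus requires $X\ge Y+\theta z$. By Chebyshev's inequality, this has probability at most $2\sigma/\theta^2=2\lambda^{-4}$. There are $O(\lambda^3)$ near classes, so failure has probability $O(1/\lambda)$.

Suppose $k\ge2$. There are at most $2P$ leaders, and each contributes at most $q$ to $Y$. Hence $\operatorname{Var}Y\le2Pq^2$ and $\operatorname{Var}X\le\mathbf EX\le2Pq$. Since $X$ and $Y$ are independent,
$$\Pr\big(X-Y>P^{2/3}\big)\le4q^2P^{-1/3}=\frac4{\lambda^6N}.$$
With probability $1-O(\lambda^{-3})$, no class has such an excess. Near packets are in surplus only when all pauses of their class are full, so their total duration is at most $X-Y$. Each class then uses at most $1+\lambda^2P^{2/3}$ reserve platoons. The total is
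$$O(\lambda^5NP^{2/3})=O\big(P/(\lambda q^2)\big),$$
which is at most $P/\lambda$. Failure again has probability $O(1/\lambda)$.

*Step 6: Reward.* Put $W'=\sum_{t<\lambda}\gamma^t|B_t|$, and let $U$ be the sum over packets of size times $v(\text{delegate})$. Then $0\le U\le W'$, and the conditional mean of $U$ is $\sum_{x\text{ in packets}}v(x)$. With sizes in place of weights, Step 4 shows that the aggregated reward is at least
$$U-W'\mathbf 1\{\text{failure}\}-O(W'/\lambda).$$
The failure bound holds conditionally on the arrivals, and $\mathbf EW'=W$. By (3) and (4), the aggregated policy earns at least $\mathbf E[\text{reward of }\pi]-S-O(W/\lambda)$.

This policy uses the full observed batches and private randomness, in addition to the aggregated state. That information is independent of future types, so backward induction bounds its expected reward by $\Phi$. Taking the supremum over $\pi$ completes the proof. $\square$

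**Proposition 3.** *With probability at least $1-\delta$, the following all hold: $|\hat\Phi-\Phi|\le4W/\lambda$; the returned aggregated policy has true expected reward at least $\Phi-8W/\lambda$; and $\hat\mu$ and $\hat s_0$ have errors at most $\mu/\lambda$.*

**Proof.** By Hoeffding's (1963) inequality, a mean of $n$ i.i.d. variables in $[0,1]$ exceeds its expectation by more than $\xi$ with probability at most $e^{-2n\xi^2}$. Apply this to the indicator of each subset of $\mathcal Y$, and in both directions to $\hat\mu/M$ and $\hat s_0/M$. The total failure probability is at most $(2^{|\mathcal Y|}+4)e^{-2n\xi^2}\le\delta$.

Otherwise, both estimates have error at most $\xi M\le\mu/\lambda^3$, and the true and empirical type distributions are within $\xi$ in total variation. The distributions of a block's type sequence are then within $\lambda\xi$. Under either one, the total reward lies in $[-3\lambda M,\lambda M]$. The two values of any policy therefore differ by at most $4\lambda^2M\xi\le4W/\lambda$. Apply this to the true and the empirical optimal policies. $\square$

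**Theorem 1.** *In the model of Section 3.2, let $\gamma\in(0,1]$ and $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 returns $\hat\pi$ and $\hat J$ with*
$$J(\hat\pi)\le(1+\varepsilon)J^*,\qquad|\hat J-J^*|\le\varepsilon J^*.$$
*For some $f=2^{\mathrm{poly}(Q\kappa/\varepsilon)}$, where the polynomial depends only on $c_0$ and $p$, the algorithm uses at most $f\beta^4$ representative states, $f\beta^4\log(2/\delta)$ sampled batches, and*
$$f\beta^4\log(2/\delta)\,M\log(2M)$$
*operations. Executing $\hat\pi$ takes $O((M+K)\log(M+K))+\mathrm{poly}(Q\kappa/\varepsilon)$ operations per period.*

**Proof.** By (1), $LT\ge\lambda T+4$. Proposition 1 then shows that every cycle starts with the whole fleet at the hub. If $R$ is the expected reward of the executed block policy, summing over cycles gives
$$J(\hat\pi)=b_0\mu-R/\Gamma_L.$$
On the event of Proposition 3, Propositions 1 and 2 give
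$$\Phi+S-O(W/\lambda)\le R\le F\le\Phi+S+O(W/\lambda). \tag{5}$$

Now take any infinite-horizon policy, and condition on its history before cycle $i$. Delete all passengers except those in the first $\lambda$ batches of that cycle, keeping departure times. By (T1), the result is a feasible block policy with no smaller reward from these passengers. Its dependence on batch $B_{iL+\lambda}$ is simply private randomization. These passengers therefore earn at most $\gamma^{iL}F$ in expectation.

The other $4\kappa$ batches earn at most $\gamma^{iL}\cdot4\kappa\gamma^\lambda\mu\le\gamma^{iL}\cdot4\kappa W/\lambda$. Thus
$$J^*\ge b_0\mu-(F+4\kappa W/\lambda)/\Gamma_L.$$
For $\gamma=1$, both formulas follow by averaging over cycles, since costs are nonnegative and each request is fully charged within two periods.

Because $W/\Gamma_L\le\mu$, inequality (5) gives $0\le J(\hat\pi)-J^*=O(\kappa\mu/\lambda)$. Proposition 3 and (5) also give $|\hat J-J(\hat\pi)|=O(\mu/\lambda)$. By (1), both relative errors are $O(\kappa^2/\lambda)$, which is at most $\varepsilon$ when $c$ is large enough.

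Summarizing a batch requires sorting and takes $O(M\log(2M))+\lambda^{O(1)}$ operations. The counts in Section 4.2 bound both the sample size and the backward induction. Online, the policy summarizes one batch, looks up an action, and hands out trips using a heap for each platoon. $\square$

## 5 Hardness Results

We now show that the optimal cost cannot be estimated in time polynomial in $1/\varepsilon$ or in $\kappa$, unless NP $\subseteq$ BPP. Time is no longer normalized, and the batch distributions are given explicitly.

**Theorem 2.**

*(a) Estimating $J^*$ within a factor $1\pm\varepsilon$, with $1/\varepsilon$ polynomial in the input size, is NP-hard. This holds on a half-line with deterministic batches, $Q=1$, $\kappa=12$, $\beta=1$ and $\gamma=1/2$.*

*(b) Estimating $J^*$ within any constant factor, with $\kappa$ polynomial in the input size, is NP-hard. This holds in a fixed three-dimensional normed space with $K=1$, $Q=3$, $\beta=1$ and $\gamma=1$.*

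**Proof of (a).** In Numerical 3-Dimensional Matching, we are given three lists of $K$ positive integers with total $KT$. We must split them into triples of sum $T$, each containing one number from each list. This problem is strongly NP-complete (Garey and Johnson 1979). By adding a constant to each list and adjusting $T$, we may assume that $T\ge8$, that all numbers lie in $[0.3T,0.35T]$, and that each list lies strictly below the next.

Every batch has one request at distance $a/2$ for each number $a$. Set $\Delta=T$. Then $\bar d=T/6$, so $\kappa=12$ is valid. Let $A_i$ be the sum of list $i$, and put $C=(5A_1+3A_2+A_3)/2$.

Consider the charge to the new requests in one period. Ignoring old requests, initial unavailability and idling only lowers this charge. If all new requests are scheduled, the resulting charge is
$$\tfrac12(A_1+A_2+A_3)+\sum_{j\ge1}E_j,$$
where $E_j$ is the total length of the trips followed by at least $j$ others on the same vehicle. At least $2K$ trips count toward $E_1$ and at least $K$ toward $E_2$. Hence $E_1\ge A_1+A_2$ and $E_2\ge A_1$, and the charge is $C$ plus a nonnegative integer. That integer is zero exactly when every vehicle serves one request from each list, in increasing order.

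If a new request is unscheduled, some vehicle has at most two new trips. Appending the request there costs at most $2.5\cdot0.35T\le T-1$, instead of $T$. Repeating this shows that the charge is at least $C+1$.

If a matching exists, every period can cost $C$, so $J^*=C$. Otherwise, either period 0 costs at least $C+1$, or some vehicle is busy until time $T+1$. In the latter case period 1 costs at least $C+1$, because a lower charge requires using every vehicle, and the busy one delays its passengers by at least 1. Thus $J^*\ge C+1/4$. Taking $\varepsilon=1/(10C)$ separates the two cases. $\square$

**Proof of (b).** Let $V\subset\mathbb Z^2$ have $3m$ points with polynomially bounded coordinates, and join points at $\ell_1$-distance 1. Deciding whether this grid graph can be partitioned into three-vertex paths is NP-hard (van Bevern et al. 2017, Theorem 8 of the arXiv version, whose reduction constructs the coordinates).

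Place $100m$ integer translates of $V$, at mutual distance at least 2, in the $\ell_1$-ball of polynomial radius $\Lambda\ge4$. Lift them to height $\Lambda$ in $\mathbb R^3$, with the norm $\max\{|x_1|+|x_2|,|x_3|\}$. Every point is then at distance $\Lambda$ from the hub at the origin. Each batch is a uniformly random translate. Put $\omega=(2\Lambda+2)/3$ and $T=3m\omega$. If a partition exists, each batch can be served within its own period, so $J^*\le3mT$.

Suppose there is no partition. The *excess* of a trip is its length minus $\omega$ times its number of passengers, and it is always at least $-2$. Call a batch *isolated* if its translate differs from those of the adjacent batches.

A trip carrying a request of an isolated batch has excess zero if it follows a three-vertex path of that batch, and excess at least 1 otherwise. Indeed, a trip with at most two passengers has excess at least $(2\Lambda-4)/3\ge1$. A trip with three passengers visits three distinct lattice points, and the distance traveled between them is 2 only along such a path.

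Fix a policy. For the first $n$ periods, let $H_n$ be the total length of the scheduled trips, $Z_n$ the number of drops, and $I_n$ the number of non-isolated batches. At least $3m(n-1)-Z_n$ passengers are scheduled. At least $n-1-I_n-Z_n$ batches meet a trip of excess at least 1, and each trip meets at most two batches. At most $3mI_n$ trips have negative excess. Therefore
$$H_n\ge(n-1)T-\omega Z_n+\tfrac12(n-1-I_n-Z_n)-6mI_n.$$
Since $\mathbf EI_n\le n/(50m)$ and $\omega+1/2\le\Lambda$,
$$\mathbf E[H_n-nT]\ge n/4-\Lambda\,\mathbf EZ_n-T-1.$$

If $\limsup_n\mathbf EZ_n/n\ge1/(8\Lambda)$, the average cost is at least $\Delta/(8\Lambda)$. Otherwise $\mathbf E[H_n-nT]\ge n/8$ for all large $n$. Since $H_n\le6m\Lambda n$, we get
$$\Pr(H_n-nT\ge\Delta)\ge\frac1{48m\Lambda}-o(1).$$
On this event the vehicle is busy until at least $nT+\Delta$, so each of the $3m$ requests of $B_n$ costs at least $\Delta$.

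In both cases the average cost is at least $\Delta/(16\Lambda)$. For any constant $\rho$, choosing $\Delta=100\rho mT\Lambda$ gives $J^*>\rho\cdot3mT$, while $\kappa$ remains polynomial. $\square$

## 6 Conclusions

Under the assumptions of Section 3.2, last-mile ride-sharing with bounded capacity and bounded relative penalty has an approximation scheme against the optimal online policy. For a bounded peak-to-mean ratio, the number of representative states does not grow with the demand, the fleet or the effective horizon.

Theorem 1 does not cover the infinite penalty used in the experiments of Agussurja et al. For average cost this restriction cannot be removed in general unless NP $\subseteq$ BPP, since the gap in Theorem 2(b) persists when dropping is forbidden. We leave open whether the dependence on $Q$ can be made polynomial, and whether the scheme extends to all planar road networks.

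## References

A. Adamaszek, A. Czumaj, and A. Lingas. PTAS for $k$-tour cover problem on the plane for moderately large values of $k$. *International Journal of Foundations of Computer Science*, 21(6), 2010.

L. Agussurja, S.-F. Cheng, and H. C. Lau. A state aggregation approach for stochastic multiperiod last-mile ride-sharing problems. *Transportation Science*, 53(1), 2019.

A. AmaniHamedani, A. Aouad, and A. Saberi. Adaptive approximation schemes for matching queues. arXiv:2501.08775, 2025.

N. Anari, R. Niazadeh, A. Saberi, and A. Shameli. Nearly optimal pricing algorithms for production constrained and laminar Bayesian selection. In *ACM Conference on Economics and Computation*, 2019.

E. Bayraktar, N. Bäuerle, and A. D. Kara. Finite approximations for mean field type multi-agent control and their near optimality. arXiv:2211.09633, version of July 2023.

W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica*, 1(4), 1981.

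M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

R. L. Graham. Bounds for certain multiprocessing anomalies. *Bell System Technical Journal*, 45(9), 1966.

M. Haimovich and A. H. G. Rinnooy Kan. Bounds and heuristics for capacitated routing problems. *Mathematics of Operations Research*, 10(4), 1985.

W. B. Haskell, R. Jain, and D. Kalathil. Empirical dynamic programming. *Mathematics of Operations Research*, 41(2), 2016.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301), 1963.

M. Kearns, Y. Mansour, and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49, 2002.

M. A. Klapp, A. L. Erera, and A. Toriello. The dynamic dispatch waves problem for same-day delivery. *European Journal of Operational Research*, 271(2), 2018.

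L. Lan, J. M. H. van Doorn, N. A. Wouda, A. Rijal, and S. Bhulai. An iterative sample scenario approach for the dynamic dispatch waves problem. *Transportation Science*, 2024.

S. Liu and Z. Luo. On-demand delivery from stores: Dynamic dispatching and routing with random demand. *Manufacturing & Service Operations Management*, 25(2), 2023.

C. Pla, H. Richard, M. Abeille, and V. Perchet. Minimax PAC bounds for learning in exogenous contextual MDPs. arXiv:2606.25170, 2026.

P. Raghavan and C. D. Thompson. Randomized rounding: A technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7(4), 1987.

R. Sitters. Polynomial time approximation schemes for the traveling repairman and other minimum latency problems. In *ACM-SIAM Symposium on Discrete Algorithms*, 2014.

D. Skachkov and Y. Dorn. An efficient polynomial-time approximation scheme for the weighted Euclidean minimum latency problem in fixed dimension. arXiv:2611.15425, 2026.

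J. N. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 22, 1996.

R. van Bevern, R. Bredereck, L. Bulteau, J. Chen, V. Froese, R. Niedermeier, and G. J. Woeginger. Partitioning perfect graphs into stars. *Journal of Graph Theory*, 85(2), 2017. arXiv:1402.2589.

H. Wang and A. Odoni. Approximating the performance of a "last mile" transportation system. *Transportation Science*, 50(2), 2016.
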